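# A Coupling Proof for Lexicographic Probabilistic Serial in Multi-Type Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *multi-type resource allocation problem* (MTRA), $n$ agents share $n$ items of each of $p$ types, and each agent needs one item of every type. Guo, Sikdar, Wang, Xia, Cao and Wang showed that under lexicographic preferences, with possibly different importance orders over the types, their mechanism LexiPS is sd-efficient, sd-envy-free and decomposable. We give a short proof of this theorem in full generality. It compares random bundles outcome by outcome, uses no induction, and quotes only the Birkhoff–von Neumann theorem.

We also give short proofs of two companion results for unrestricted strict preferences. These are the impossibility theorem for indivisible items, for all $n,p\ge2$, and the characterizations of multi-type probabilistic serial (MPS) for divisible items, one of which needs a corrected definition.

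## 1 Introduction

The *probabilistic serial* (PS) mechanism of Bogomolnaia and Moulin [4] lets all agents eat their favorite remaining items at a common speed. With one type of item, its outcome is efficient and envy-free in the sense of stochastic dominance (sd). The outcome is also *decomposable*, meaning that a lottery over assignments of whole items realizes it.

Guo et al. [5] found that these three properties conflict when there are several types. Their main positive theorem recovers all three under lexicographic preferences. Their mechanism, LexiPS, has each agent eat through the types in her own order of importance. This theorem cannot be checked one type at a time.

*Example 1.* There are two foods $1_F,2_F$ and two beverages $1_B,2_B$, and two agents both prefer item 1 of each type. Food matters more to agent 1 and beverages matter more to agent 2. LexiPS gives $1_F2_B$ to agent 1 and $2_F1_B$ to agent 2. Agent 1 envies the other's beverage, though not her bundle. Likewise, moving from $2_F1_B$ to $1_F2_B$ improves agent 1's bundle while worsening her beverage.

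The proof in [5] deals with this by two inductions over the types. They split cumulative shares into sums over prefixes of bundles, apply the known properties of PS to the supply left in each phase, and separate cases according to how two agents' shares overlap. This suggests a question:

*Can efficiency and fairness be read directly from the eating process?*

**Our Contributions.** Our main contribution is a direct proof of the LexiPS theorem [5, Theorem 2], stated here as **Theorem 2**. One observation replaces each induction.

- *Efficiency.* In a supposed improvement, consider the earliest exhausted item that anyone gives up. Whoever gives it up must gain an item exhausted still earlier, and nobody gives that item up.
- *Fairness.* If two agents eat a type in the same phase, compare them at a common random moment. If they eat it in different phases, compare them under the Birkhoff–von Neumann lottery. The lottery never gives both the same item, so the earlier agent strictly prefers her own, and her less important types become irrelevant.

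The two companion proofs are independent of this one. **Theorem 1** is the impossibility theorem for all $n,p\ge2$, whose proof in [5] treats $n=p=2$. **Theorem 3** gives the characterizations of MPS in [5, Theorem 7], with a necessary change to the definition of item-wise ordinal fairness (Remark 3). The separate strategyproofness claim for LexiPS in [5] is false as stated (Remark 2).

**Related Work and Discussions.** The only earlier proof of Theorem 2 known to us is that of Guo et al. All our references to it concern the arXiv version of April 2020. We have not seen the later journal version.

Several of our ingredients are old. Writing an allocation as a consumption schedule is the standard quantile coupling, and is familiar from work of Bogomolnaia and Heo on PS [2, 3, 6]. The leximin characterization for one type is due to Bogomolnaia [2], and Section 5 follows that line of work. Deriving efficiency from the order of exhaustion goes back to [4], and Schulman and Vazirani [9] do it for bundles. The fact that an item gained by one agent must be lost by another underlies the generalized cycles of Wang et al. [10].

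Comparing two agents at a common moment is the idea behind the envy-freeness of PS [4]. Identically distributed budgets play a similar role for Nguyen, Teytelboym and Vardi [8], whose lotteries are in general only approximately feasible. Our decomposability argument is that of [5] in probabilistic language. What we add is a single extremal argument across all types, and the use of the decomposing lottery to prove envy-freeness.

**Structure of the paper.** Section 2 fixes notation. Section 3 proves the impossibility theorem, Section 4 the main theorem, and Section 5 the characterizations of MPS. Section 6 concludes. Section 4 depends only on Section 2.

## 2 Preliminaries

The agents are $N=\{1,\dots,n\}$. The types are disjoint sets $D_1,\dots,D_p$ of $n$ items each, and every item has unit supply. A *bundle* is an element of $\mathcal D=D_1\times\dots\times D_p$, which we also treat as a set of $p$ items. Agent $j$ has a strict linear order $\succ_j$ on $\mathcal D$, with weak version $\succeq_j$.

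An *allocation* is a probability distribution on $\mathcal D$. An *assignment* is a list $P=(P_j)_{j\in N}$ of allocations such that
$$\sum_{j\in N}\ \sum_{x\ni o}P_j(x)=1\qquad\text{for every item }o.$$
It is *discrete* if every $P_j(x)$ is $0$ or $1$, and *decomposable* if it is a convex combination of discrete assignments.

We quote one result.

**Birkhoff–von Neumann theorem** [1]. *A nonnegative square matrix whose rows and columns all sum to $1$ is a convex combination of permutation matrices.*

### 2.1 Desirable Properties

Let $U_j(x)=\{y:y\succeq_j x\}$.

**Definition 1 (stochastic dominance).** For allocations $\mu,\nu$, write $\mu\succeq_j^{sd}\nu$ if $\mu(U_j(x))\ge\nu(U_j(x))$ for every bundle $x$.

**Definition 2 (sd-efficiency and sd-envy-freeness).** An assignment $P$ is *sd-efficient* if no assignment $Q\ne P$, decomposable or not, has $Q_j\succeq^{sd}_jP_j$ for all $j$. It is *sd-envy-free* if $P_j\succeq_j^{sd}P_k$ for all $j,k$.

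To form agent $j$'s *schedule* for an allocation $\mu$, cut $[0,1)$ into consecutive half-open intervals of lengths $\mu(x)$, from her best bundle to her worst. Let $X(s)$ be the bundle whose interval contains $s$. Then
$$X(s)\succeq_j x\iff s<\mu(U_j(x)).\tag{1}$$
So if $\nu\succeq_j^{sd}\mu$, her schedule $Y$ for $\nu$ satisfies $Y(s)\succeq_jX(s)$ for every $s$. In the other direction, if one random bundle is always weakly better than another, then its distribution stochastically dominates the other's.

## 3 An Impossibility for MTRAs with Indivisible Items

**Theorem 1.** *For all $n,p\ge2$, there is a profile of strict linear preferences at which no assignment is sd-efficient, sd-envy-free and decomposable.*

*Proof.* Label the items of each type $1,\dots,n$. The bundles in $C=\{1,2\}^p$ form at least two complementary pairs $\{x,\bar x\}$, where $x$ denotes the member with first coordinate $1$. Agents 1 and 2 rank $C$ above all other bundles and list it pair by pair, each $x$ just before $\bar x$. They begin with different pairs. Each agent $j\ge3$ ranks $(j,\dots,j)$ first.

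Suppose $Q$ has all three properties. Every discrete assignment of positive weight in its decomposition gives each $j\ge3$ her top bundle. Otherwise we could replace it by one that does, in which agents 1 and 2 hold complementary bundles and each keeps her old bundle if it was in $C$. This would help someone and hurt nobody, contrary to sd-efficiency.

Agents 1 and 2 therefore always hold complementary bundles, so $Q_1$ and $Q_2$ give each pair the same total. Their no-envy conditions at the first member $x$ of a pair reduce to $Q_1(x)\ge Q_2(x)$ and $Q_2(x)\ge Q_1(x)$. Hence $Q_1=Q_2$, and $Q_1(x)=Q_2(x)=Q_1(\bar x)\le\frac12$.

Now give agents 1 and 2 half of each bundle in their respective top pairs, leaving the others unchanged. This is an assignment, and it dominates $Q$ for every agent. It differs from $Q$ because the two top pairs differ. This contradicts sd-efficiency. ∎

## 4 Indivisible Items under Lexicographic Preferences

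**Definition 3 (lexicographic preference).** Agent $j$'s preference is *lexicographic* if she has a strict *importance order* on the types and a strict order on the items of each type, and she compares two bundles by their items in the most important type where they differ. We write $\succ_j$ for her orders on items too.

### 4.1 Algorithm for LexiPS

LexiPS [5] runs in $p$ phases, phase $r$ being the time interval $[r-1,r)$. During phase $r$, each agent eats at unit speed her favorite unexhausted item of her $r$-th most important type.

Each type has total supply and total demand $n$. So nobody runs out of things to eat, and every item $o$ is exhausted at some time $t(o)$. We call $o$ *available* at the times before $t(o)$.

Let $P^i_j(o)$ be the amount of $o\in D_i$ that agent $j$ eats. The output $P$ gives her the product distribution
$$P_j(o_1,\dots,o_p)=\prod_{i=1}^pP^i_j(o_i).$$

### 4.2 Properties

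**Theorem 2 (main theorem; Guo et al. [5]).** *At every profile of lexicographic preferences, the output $P$ of LexiPS is a decomposable, sd-efficient and sd-envy-free assignment.*

*Proof.* **(1) Decomposability.** The rows and columns of each matrix $P^i$ sum to $1$. By the Birkhoff–von Neumann theorem, there is a random bijection $A^i:N\to D_i$ such that $A^i(j)$ has distribution $P^i_j$ for every $j$. Draw $A^1,\dots,A^p$ independently. They form a random discrete assignment in which agent $j$'s bundle has distribution $P_j$.

**(2) sd-efficiency.** Suppose an assignment $Q\neq P$ has $Q_j\succeq^{sd}_jP_j$ for all $j$. Let $X_j$ and $Y_j$ be agent $j$'s schedules for $P_j$ and $Q_j$, so that $Y_j(s)\succeq_jX_j(s)$ for all $s$. Call an item *lost* if it lies in $X_j(s)\setminus Y_j(s)$ for some $j$ and $s$. Since $Q\ne P$, some item is lost. Choose a lost item $c$ with $t(c)$ minimal, say $c\in X_j(s)\setminus Y_j(s)$.

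In $j$'s most important type where these two bundles differ, let $X_j(s)$ contain $a$ and $Y_j(s)$ contain $b$. Then $b\succ_ja$. Agent $j$ eats some of every item in $X_j(s)$, and either $c=a$ or she eats $c$ in a later phase than $a$. So while she is eating $a$, the item $c$ is available. The item $b$ is not, since she prefers it to $a$. Hence $t(b)<t(c)$, and $b$ is not lost.

Every agent therefore has at least as much of $b$ under $Q$ as under $P$. Agent $j$ has strictly more, because $b\in Y_j\setminus X_j$ on an interval starting at $s$. This exceeds the unit supply of $b$.

**(3) sd-envy-freeness.** Fix agents $j\ne k$, and number the types in $j$'s importance order. Independently for each type $i$, draw a pair of items $(X^i,Y^i)$ as follows.

- If $j$ and $k$ eat type $i$ in the same phase, pick a uniformly random moment of that phase, and let $X^i$ and $Y^i$ be the items they are then eating. Since $Y^i$ is available, $X^i\succeq_jY^i$.
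- Otherwise, let $(X^i,Y^i)=(A^i(j),A^i(k))$. These are two *distinct* items, eaten by $j$ and $k$ respectively.

The resulting bundles $X$ and $Y$ have distributions $P_j$ and $P_k$, so it suffices to show that $X\succeq_jY$ always holds. This is clear if every type is of the first kind.

Otherwise let $m$ be the first type of the second kind. Agent $k$ spends her first $m-1$ phases on types $1,\dots,m-1$, so she eats type $m$ later than $j$ does. Thus $Y^m$ was still available when $j$ ate $X^m$. As the two items are distinct, $X^m\succ_jY^m$. Together with $X^i\succeq_jY^i$ for $i<m$, this gives $X\succ_jY$. ∎

*Remark 1.* Part (2) does not use the product formula beyond its support. At a lexicographic profile, it proves sd-efficiency of every assignment that gives each agent only bundles made of items she eats in LexiPS.

*Remark 2.* According to [5, Theorem 3], an agent who reports her importance order truthfully cannot obtain a different allocation that dominates her truthful one. This fails because earlier phases can leave fractional supplies. The following counterexample adapts a known manipulation of PS (Kojima [7]; see also [9, Example 6]).

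Take six agents and two types, with foods $a,b,c,d,e,f$ and arbitrary preferences over beverages. Agents 3, 4, 5, 6 put food first. They all rank $e$ first and $f$ second, and their third choices are $a,b,c,d$ respectively. Agents 1 and 2 put beverages first, so in phase 2 they find half a unit of each of $a,b,c,d$.

Let $a\succ_1b\succ_1c\succ_1d$ and $b\succ_2c\succ_2d\succ_2a$. Agent 1's food shares are:

| Agent 1's report | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $a\succ b\succ c\succ d$ (true) | 1/2 | 0 | 1/4 | 1/4 |
| $b\succ a\succ c\succ d$ | 1/2 | 1/4 | 0 | 1/4 |

Her beverage shares do not change. The misreport thus replaces $c$ by $b$ in her bundles, which is a strict improvement.

## 5 Characterizing MPS for Divisible Items

Preferences are now arbitrary strict linear orders. In MPS [10], throughout $[0,1)$ each agent eats at unit speed her best bundle whose items are all unexhausted. At time $s$ each type has $n(1-s)$ units left, so such a bundle exists. Since bundles only disappear, each agent eats exactly according to her schedule for the output.

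For an assignment $P$, put $u^P_{j,x}=P_j(U_j(x))$.

**Definition 4 (leximin-optimality).** $P$ is *leximin-optimal* if, for every assignment $Q\ne P$, the vector $u^P$ is lexicographically larger than $u^Q$ once both are sorted in increasing order.

**Definition 5 (item-wise ordinal fairness).** $P$ is *item-wise ordinal fair* if for every agent $j$ and bundle $x$ there is an item $o\in x$ such that $u^P_{k,z}\le u^P_{j,x}$ whenever $o\in z$ and $P_k(z)>0$.

*Remark 3.* In [5] this condition is imposed only when $P_j(x)>0$. Every discrete assignment satisfies that version, since then $u^P_{j,x}=1$. It therefore cannot characterize MPS, and we impose the condition for all $x$.

**Theorem 3.** *At every profile of strict linear preferences, the output $P$ of MPS is (I) the unique leximin-optimal assignment, and (II) the unique assignment that is item-wise ordinal fair in the sense of Definition 5.*

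*Proof.* Let $Q\ne P$ be an assignment, and let $X_k$ and $Y_k$ be agent $k$'s schedules for $P_k$ and $Q_k$. These are right-continuous step functions, so there is a first time $s$ at which some agent's two schedules differ.

Both assignments consume the same amounts before $s$, and one unit of each item in total. Hence an item is unexhausted in MPS at time $s$ exactly when it lies in some $Y_k(s')$ with $s'\ge s$. In particular, agent $k$ could eat $Y_k(s)$ at time $s$. So $X_k(s)\succeq_kY_k(s)$ for all $k$, with strict preference for some agent $j$.

**(I)** By (1), for $\tau\in[0,1)$ the number of entries of $u^P$ that are at most $\tau$ equals
$$\sum_k|\{x:x\succ_kX_k(\tau)\}|.$$
The same holds for $u^Q$ with $Y_k$ in place of $X_k$. The two counts agree for $\tau<s$, and the count for $Q$ is larger at $\tau=s$. So the vectors have the same entries below $s$, and $u^Q$ has more entries equal to $s$. After sorting, $u^P$ is lexicographically larger.

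**(II)** Let $x=X_j(s)$. Then $u^Q_{j,x}\le s$ by (1). Each $o\in x$ is unexhausted at $s$, so it lies in some $z=Y_k(s')$ with $s'\ge s$. Here $Q_k(z)>0$ and $u^Q_{k,z}>s'\ge u^Q_{j,x}$. Thus $Q$ violates Definition 5.

To see that $P$ satisfies it, take any $j$ and $x$, and let $\tau=u^P_{j,x}$. If $\tau=1$, any item of $x$ will do. Otherwise $x\succ_jX_j(\tau)$ by (1), so some $o\in x$ is exhausted by time $\tau$. An agent $k$ who eats a bundle $z\ni o$ finishes it at time $u^P_{k,z}$, which is therefore at most $\tau$. ∎

## 6 Conclusion and Future Work

Once allocations are compared outcome by outcome, the efficiency and fairness of LexiPS follow from unit supply and the rule that each agent eats her best available item. Neither induction over types nor any property of PS is needed.

Remark 2 leaves a question about incentives. We do not know whether some other mechanism for lexicographic preferences has the three properties of Theorem 2 and is also sd-weakly strategyproof when importance orders are reported truthfully.

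## References

1. G. Birkhoff. Three observations on linear algebra. *Universidad Nacional de Tucumán, Revista A* 5:147–151, 1946.
2. A. Bogomolnaia. Random assignment: redefining the serial rule. *Journal of Economic Theory* 158:308–318, 2015.
3. A. Bogomolnaia, E. J. Heo. Probabilistic assignment of objects: characterizing the serial rule. *Journal of Economic Theory* 147:2072–2082, 2012.
4. A. Bogomolnaia, H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory* 100:295–328, 2001.
5. X. Guo, S. Sikdar, H. Wang, L. Xia, Y. Cao, H. Wang. Probabilistic serial mechanism for multi-type resource allocation. arXiv:2004.12062, April 2020.
6. E. J. Heo. Probabilistic assignment problem with multi-unit demands: a generalization of the serial rule and its characterization. *Journal of Mathematical Economics* 54:40–47, 2014.
7. F. Kojima. Random assignment of multiple indivisible objects. *Mathematical Social Sciences* 57:134–142, 2009.
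8. T. Nguyen, A. Teytelboym, S. Vardi. Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198, 2025.
9. L. J. Schulman, V. V. Vazirani. Allocation of divisible goods under lexicographic preferences. arXiv:1206.4366.
10. H. Wang, S. Sikdar, X. Guo, L. Xia, Y. Cao, H. Wang. Multi-type resource allocation with partial preferences. *AAAI*, 2020. arXiv:1906.06836.
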